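# A Worst-Case Optimal Convex Bound for Separable Bilevel Traffic Management

Claude

*Autonomous unpublished manuscript*

We ask how closely the global optimum of a bilevel traffic management problem can be bounded in polynomial time. The model is that of Patriksson and Rockafellar (2002), on multicommodity networks that may contain cost-free connectors. We assume that it separates over links or groups of links. The manager's cost for each group is nonnegative and continuous, and it is convex and superlinear in the travel costs that users perceive. Travel costs need not be monotone. We introduce one convex relaxation and prove that, for every collection of such cost functions, it is NP-hard to estimate the optimal value within any factor smaller than the worst-case gap of the relaxation. For groups of bounded size and polynomially bounded Lipschitz data, a linear program attains that factor up to an arbitrarily small additive error.

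The general theorem concerns optimal values. For two toll models with affine travel costs we also compute the threshold, and approach it with feasible tolls. When link costs are nondecreasing, minimizing the squared deviation from a target flow plus the squared norm of the tolls has the threshold $1/\arctan(3/4)\approx1.554$. A closed formula extends this to symmetric nonmonotone costs. In the second model, only congestible links are tolled and a fraction of the revenue is lost.

## 1. Introduction

A road authority that changes a toll, a signal plan, or the capacity of a street must reckon with travellers who then choose their routes anew. Its problem is a Stackelberg game, and the set of outcomes that it can bring about is not convex. Most methods therefore stop at a stationary point, and leave the authority without knowing how much better it could have done.

Patriksson and Rockafellar (2002) included an additive adjustment of the travel costs among the controls. They observed that the feasible pairs of flows and perceived costs then form, up to sign, the graph of the normal cone operator of the flow polyhedron. The travel cost functions move into the objective, where monotonicity is no longer needed. They used this observation to construct a local descent algorithm.

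We use it to study the global problem. The reformulation splits an instance into two independent parts: a network, which enters only through a convex set, and a list of link and junction types, which enters only through the objective. We may thus fix the permitted types, let the network vary, and ask how well the optimal value can be estimated in polynomial time. Exact answers have been found for a few particular models, by arguments tailored to each.

We give one answer for all separable models that satisfy the continuity, convexity, and growth conditions of §3.2. Let each link draw its flow and perceived cost from a lottery, and impose feasibility and a zero duality gap only in expectation. This is a convex program. Theorem 11 shows that, unless P = NP, no lower bound computable in polynomial time has a better worst-case ratio. Theorems 13 and 14 evaluate the thresholds of two affine toll models and supply matching algorithms. All the hardness results use networks with many origin-destination pairs and with connectors that cannot be controlled.

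## 2. Wardrop Equilibrium

Consider a directed network with origin-destination (OD) pairs that have fixed rational demands. Some links may be *connectors*, which have zero cost, carry no control, and do not appear in the objective. The remaining $n$ links are *managed*.

Each OD pair sends a nonnegative flow that satisfies flow conservation and nowhere exceeds its demand. Let $F\subset\mathbb R^n_+$ be the polytope of the resulting total flows on the managed links. In an acyclic network these are exactly the flows generated by routes. For a vector $\tau\in\mathbb R^n$ of perceived link costs, put

$$\pi_F(\tau):=\min_{p\in F}\tau^{\rm T}p .$$

We call $(f,\tau)$ an *equilibrium pair* if

$$f\in F,\qquad \tau^{\rm T}f\le\pi_F(\tau). \tag{1}$$

This is Wardrop's condition $-\tau\in N_F(f)$, where $N_F$ is the normal cone operator. It is meaningful for every nonempty compact convex set $F\subset\mathbb R^n_+$.

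Norms without a subscript are Euclidean, and $[D]:=\{1,\dots,D\}$.

## 3. A Separable Stackelberg Model

### 3.1. The Mathematical Model

The managed links are partitioned into *facilities* $j\in J$. A facility is a single link or a group of links whose costs and controls interact. We impose no geometric condition on such a group. Facility $j$ has a flow $f_j$, controls $\rho_j\in P_j$, additive tolls $\beta_j$, and travel costs $t_j(\rho_j,f_j)$. The problem is to

$$\text{minimize }\sum_{j\in J}\varphi_j(\rho_j,\beta_j,f_j)\quad\text{subject to}\quad\rho_j\in P_j\ \ (j\in J),\quad -t(\rho,f)-\beta\in N_F(f). \tag*{[MPEC]}$$

This is the separable case of the model of Patriksson and Rockafellar.

### 3.2. Reformulation and Assumptions

The *type* of facility $j$ is the function

$$c_j(f_j,\tau_j):=\inf_{\rho_j\in P_j}\varphi_j\bigl(\rho_j,\ \tau_j-t_j(\rho_j,f_j),\ f_j\bigr).$$

It gives the cost to the manager of presenting the travellers with $\tau_j$ when the flow is $f_j$. With $c(f,\tau):=\sum_jc_j(f_j,\tau_j)$, the optimal value of [MPEC] is

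$$V(F,c):=\inf\{c(f,\tau)\mid(f,\tau)\text{ satisfies (1)}\}. \tag*{[P]}$$

A type with values in $[0,\infty]$, defined for $f_j\ge0$ and all $\tau_j$, is *admissible* if the following conditions hold.

**(A1)** It is lower semicontinuous. Each point where it is finite is a limit of points with rational flows, along which the values converge to its value at that point.

**(A2)** It is convex in $\tau_j$ for each fixed $f_j$.

**(A3)** For all $M,\varepsilon>0$ there is a $C$ such that $\|\tau_j\|\le C+\varepsilon c_j(f_j,\tau_j)$ whenever $\|f_j\|_\infty\le M$.

These properties pass to the sum $c$. An admissible type is *soft* if it is finite and continuous. Infinite values serve to express hard restrictions, such as a link that cannot be tolled. Nothing is assumed about convexity in the flow or monotonicity of $t$.

An *instance* is a pair $(F,c)$ with admissible types and a nonempty compact convex set $F\subset\mathbb R_+^n$, which need not come from a network.

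### 3.3. Instances

Suppose that $P_j$ is compact and convex, and that $t_j$ is continuous and affine in $\rho_j$. Suppose also that $\varphi_j\ge0$ is continuous, convex in $(\rho_j,\beta_j)$, and superlinear in $\beta_j$, uniformly over $P_j$ and bounded flows. Then $c_j$ is soft.

**Example 1 (Tolls).** For any continuous $t_j\ge0$, total travel time plus a penalty $\|\beta_j\|^2$ gives a soft type. Replacing the penalty by bounds $0\le\beta_j\le u_j$ gives an admissible type.

**Example 2 (Capacities and Signals).** Let $t_a=t_a^0+m_a(f_a/g_a)^4$, where $g_a$ is a capacity or a share of green time, confined to a compact interval of positive numbers. This cost is affine in $\rho_a:=g_a^{-4}$. A linear investment cost is convex in $\rho_a$, and so is the restriction $\sum_ag_a\le1$ at a junction. Adding total travel time and either treatment of $\beta$ from Example 1 gives an admissible type, which is soft in the penalized case.

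## 4. A Relaxation Based on Lotteries

### 4.1. The Relaxation

A *lottery* is a finitely valued random pair $(f,\tau)\in\mathbb R^n_+\times\mathbb R^n$ such that

$$\mathbb Ef\in F,\qquad\mathbb E[\tau^{\rm T}f]\le\pi_F(\mathbb E\tau). \tag{2}$$

It is *strict* if the inequality is strict, and its *cost* is $\mathbb Ec(f,\tau)$. Let $R(F,c)$ be the infimum of the costs of all lotteries.

An equilibrium pair is a lottery, so $R\le V$. The constraints (2) are convex in the distribution, because $\pi_F$ is concave. Both the constraints and the cost depend only on the marginal distributions at the individual facilities.

The inequality in (2) can be written as

$$\bigl[(\mathbb E\tau)^{\rm T}\mathbb Ef-\pi_F(\mathbb E\tau)\bigr]+\sum_a\operatorname{Cov}(f_a,\tau_a)\le0 .$$

The mean flow may therefore be out of equilibrium, provided that its duality gap is offset by negative covariance between flows and costs.

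For a collection $\mathcal K$ of types, define the *gap*

$$\gamma(\mathcal K):=\inf\{\gamma\ge1\mid V\le\gamma R\text{ for every instance with types in }\mathcal K\}\in[1,\infty].$$

### 4.2. Computation of the Bound

**Proposition 3 (Linear Programming Bound).** *Consider networks whose facilities have a bounded number of links. Suppose that we are given an integer $K$ such that* [P] *has an optimal solution in the box $\|(f,\tau)\|_\infty\le K$, and such that the types are $K$-Lipschitz on this box. Suppose that they can be evaluated to a prescribed accuracy in polynomial time. Then, for $\eta>0$, a linear program of size polynomial in the input size, $K$, and $1/\eta$ has a value $\widetilde R$ with $R-\eta\le\widetilde R\le V$.*

**Proof.** Give each facility a rational grid on its box, so fine that $c_j$ varies by at most $\eta/(2|J|)$ on a cell. At the grid points choose rational numbers $\tilde c_j$ between $c_j-\eta/|J|$ and $c_j-\eta/(2|J|)$. Minimize $\sum_j\mathbb E\tilde c_j$ over distributions on these grids, subject to (2). The link-node description of $F$, and the dual of the linear program defining $\pi_F$, make (2) a linear system of polynomial size.

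Clearly $\widetilde R\ge R-\eta$. Now round the coordinates of an optimal solution of [P] to neighboring grid values, independently and without bias. This preserves the expectations of $f$, $\tau$, and $\tau^{\rm T}f$, so $\widetilde R\le V$. □

## 5. A Network That Hides a Lottery

### 5.1. Introduction

Throughout this section, fix an instance $(F,c)$, real numbers $r<v<V(F,c)$, and a strict lottery of cost less than $r$. From a Boolean formula we build a network out of many *blocks*, each a copy of all the facilities of the instance.

A satisfying assignment lets the manager distribute the outcomes of the lottery over the blocks so that the network is in exact equilibrium. Without one, the flows average out, and the manager is left with the original problem.

### 5.2. Preparations

We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998). The regular form is in Feige (1998).

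**Theorem 4 (Label Cover).** *For every $\delta>0$ there are integers $d_U,d_W$, finite sets $\Lambda,\Sigma$, and a polynomial-time algorithm with the following properties. It turns a 3-CNF formula into a bipartite graph on $U\cup W$, with degree $d_U$ on $U$ and $d_W$ on $W$, and with a map $\Pi_{uw}:\Lambda\to\Sigma$ on each edge. If the formula is satisfiable, there are labels $\ell_u\in\Lambda$ and $\sigma_w\in\Sigma$ with $\Pi_{uw}(\ell_u)=\sigma_w$ on every edge. Otherwise every labeling satisfies this equation on at most a fraction $\delta$ of the edges.*

**Lemma 5 (Rational Data).** *After arbitrarily small changes to $F$ and the lottery, we may assume in addition that $F$ is a rational polytope and that the lottery has rational flows and probabilities.*

**Proof.** Choose rational polytopes $F_k\subset\mathbb R_+^n$ that are neighborhoods of $F$ relative to $\mathbb R^n_+$ and converge to $F$ in the Hausdorff distance. Then $\pi_{F_k}\to\pi_F$ uniformly on bounded sets. Equilibrium pairs for $F_k$ of bounded cost are bounded by (A3), and their limit points are equilibrium pairs for $F$. By lower semicontinuity, $\liminf V(F_k,c)\ge V(F,c)$.

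For large $k$, therefore, $V(F_k,c)>v$ and the lottery is strict for $F_k$. Use (A1) to move its outcomes to points with rational flows, and make its probabilities rational. Small enough changes keep the mean flow in $F_k$, the inequality strict, and the cost below $r$. □

Repeating outcomes if necessary, we write the lottery as $(f^\omega,\tau^\omega)$, with $\omega$ uniform on a finite set $\Omega$. Its means are $\bar f$ and $\bar\tau$. Let $M$ be a positive integer that bounds all coordinates of the $f^\omega$ and of the points of $F$.

**Lemma 6 (Directions).** *Given a finite set $\mathcal I$, integers $L,D\ge1$, and a prime $q>L$, there are a group $G=\mathbb Z_q^d$, an integer $T$, and vectors $b(\iota,k)\in G$, for $\iota\in\mathcal I$ and $k\in[T]$, such that:*

(a) *any $L+1$ or fewer of them, with distinct indices, are linearly independent;*

(b) *$\bigl|T^{-1}\sum_k\chi(b(\iota,k))\bigr|\le1/D$ for each $\iota$ and each nontrivial character $\chi$ of $G$.*

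**Proof.** Let $T=d^2$ and choose the vectors independently and uniformly. Property (a) fails with probability at most $(|\mathcal I|Tq)^{L+1}q^{-d}$. By Hoeffding's inequality for the real and imaginary parts, (b) fails with probability at most $4|\mathcal I|q^d\exp(-T/(4D^2))$. Both bounds tend to zero as $d\to\infty$. □

### 5.3. The Construction

Take a label cover instance with parameter $\delta$, to be chosen in §6. We write $\sim$ for adjacency.

**Sites and plans.** A *site* is a pair $z=(w,x)$, where $w\in W$ and $x:\Sigma\to\Omega$ is any function. We write $z\sim u$ if $w\sim u$. Each $u\in U$ owns a set $S_u$ of *plans*. A plan $s$ prescribes a load $p_z^s\in[0,M]^n$ at every site $z\sim u$, in one of two ways.

- A *plain plan* selects a vertex $p_w$ of $F$ for each $w\sim u$, and prescribes $p^s_{(w,x)}=p_w$.
- A *coded plan* selects a label $\ell\in\Lambda$, and prescribes $p^s_{(w,x)}=f^{x(\Pi_{uw}(\ell))}$.

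The number $S:=|S_u|$ does not depend on $u$ or on the formula. Let $D\ge2$ be an integer such that all the numbers $Dp^s_{z,a}/M$ are integers. It can be taken arbitrarily large without changing $S$.

**Colors and layers.** Color the sites so that two sites adjacent to the same $u$ have different colors. Color the plans so that two plans have different colors whenever their owners coincide or have a common neighbor. The degrees are bounded, so greedy coloring uses palettes that do not depend on the formula.

Number the triples consisting of a site color, an index $i\in[D]$, and a link $a\in[n]$ from $1$ to $L$. This assigns a *layer* $\lambda(z,i,a)\in[L]$ to each $(z,i,a)$. Apply Lemma 6 with $\mathcal I$ the set of pairs consisting of a plan color and a permutation of $[D]$.

**Blocks.** There is one block $(z,i,h)$ for each site $z$, each $i\in[D]$, and each $h\in G$. Its link $a$ lies in layer $\lambda(z,i,a)$. No two managed links share a node. Let $N$ be the number of blocks.

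**Routes.** A *seed* is a triple $(\nu,k,g)$, where $\nu$ is a permutation of $[D]$, $k\in[T]$, and $g\in G$. For each $u$ and each seed, create a new origin and a new destination, with demand $M/(d_W\,D!\,T)$.

This OD pair receives one route for each plan $s\in S_u$. Let $b:=b((\operatorname{color}(s),\nu),k)$ be the *direction* of the route. For all $z\sim u$, $i\in[D]$, and $a\in[n]$, the route uses

$$\text{link }a\text{ of block }\bigl(z,\ i,\ g+\lambda(z,i,a)\,b\bigr)\quad\text{if}\quad\nu(i)\le Dp^s_{z,a}/M. \tag{3}$$

These links lie in distinct layers. Join the origin, the links in order of increasing layer, and the destination by new connectors that belong to this route alone.

The network is acyclic. For fixed $\delta$ and $D$ it is constructed in polynomial time.

### 5.4. Properties of the Network

**Lemma 7 (No Other Routes).** *Every path from an origin to its destination is one of the routes* (3).

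**Proof.** Let the OD pair have seed $(\nu,k,g)$. A path without managed links is a single connector, and hence a route. Otherwise, let the path use managed links in layers $\lambda_1<\dots<\lambda_m$, in blocks with group coordinates $h_1,\dots,h_m$. Let $b_0,\dots,b_m$ be the directions of the routes that own its successive connectors.

Put $\lambda_0=0$ and $h_0=g$. Then $h_{j+1}-h_j=(\lambda_{j+1}-\lambda_j)b_j$ for $0\le j<m$. The last connector belongs to a route of the given OD pair, so $h_m=g+\lambda_mb_m$. Thus

$$\sum_{j=0}^{m-1}(\lambda_{j+1}-\lambda_j)b_j=\lambda_mb_m .$$

A direction whose index differs from that of $b_m$ would have a total coefficient between $1$ and $L<q$ in this relation. Lemma 6(a) excludes this.

All the connectors therefore have the same plan color, permutation, and index $k$. Two consecutive connectors belong to routes through a common link, whose owners are adjacent to a common $w$. Their plans have the same color and so coincide. The last components of their seeds both equal $h_j-\lambda_jb_m$. Hence all the connectors belong to one route. □

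For each $z$ and $a$, exactly $Dp^s_{z,a}/M$ indices $i$ satisfy (3). If all blocks at a site $z$ have the same cost vector $\tau_z$, every route of a plan $s\in S_u$ therefore costs

$$\frac DM\sum_{z\sim u}\tau_z^{\rm T}p_z^s. \tag{4}$$

By Lemma 7, any feasible flow is described by the fractions $\xi_s(\nu,k,g)$ of demand assigned to the plans. Let $\bar\xi_s$ be the mean of $\xi_s$ over the seeds. The *nominal load* at $z=(w,x)$ is

$$p_z:=\frac1{d_W}\sum_{u\sim w}\sum_{s\in S_u}\bar\xi_s\,p^s_z\ \in[0,M]^n .$$

**Lemma 8 (Equalization of Flows).** *For every feasible flow, the block flows satisfy $0\le f_a(z,i,h)\le MS$ and*

$$\frac1{D|G|}\sum_{i,h}|f_a(z,i,h)-p_{z,a}|\le MS\sqrt{3/D}\qquad\text{for all }z,a .$$

*If the fractions do not depend on the seed, then $f(z,i,h)=p_z$.*

**Proof.** Fix $z$ and $a$, and draw a seed uniformly. For a plan $s$, let $I_i$ be the indicator of the condition in (3), and put $h_i:=g+\lambda(z,i,a)b$. Then

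$$f_a(z,i,h)=\frac M{d_W}\sum_{u\sim w}\sum_{s\in S_u}\mathbb E[\xi_sI_i\mid h_i=h]. \tag{5}$$

The variable $h_i$ is uniform and independent of $(\nu,k)$, and $\mathbb EI_i=\theta:=p^s_{z,a}/M$. This proves the first and last assertions.

Now fix $s$ as well. Let $\zeta_i(h)$ be the sign of $\mathbb E[\xi_sI_i\mid h_i=h]-\theta\bar\xi_s$, let $\bar\zeta_i$ be its mean over $G$, and put $Z_i:=I_i\zeta_i(h_i)-\theta\bar\zeta_i$. Then

$$\frac1{D|G|}\sum_{i,h}\bigl|\mathbb E[\xi_sI_i\mid h_i=h]-\theta\bar\xi_s\bigr|=\mathbb E\Bigl[\xi_s\,\frac1D\sum_iZ_i\Bigr]. \tag{6}$$

We have $\mathbb EZ_i=0$ and $\mathbb EZ_i^2\le1$. For $i\ne i'$, the layer difference $\Delta:=\lambda(z,i,a)-\lambda(z,i',a)$ is nonzero modulo $q$. Fourier expansion on $G$ gives

$$\mathbb E[\zeta_i(h_i)\zeta_{i'}(h_{i'})\mid\nu]=\sum_\chi\hat\zeta_i(\chi)\,\overline{\hat\zeta_{i'}(\chi)}\;\mathbb E_k\,\chi(\Delta b).$$

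By Lemma 6(b), the Cauchy–Schwarz inequality, and Parseval's identity, this is within $1/D$ of $\bar\zeta_i\bar\zeta_{i'}$. Moreover,

$$|\mathbb E[I_iI_{i'}]-\theta^2|=\theta(1-\theta)/(D-1)\le1/D .$$

Hence $|\mathbb E[Z_iZ_{i'}]|\le2/D$, and $D^{-1}\sum_iZ_i$ has second moment at most $3/D$. Since $0\le\xi_s\le1$, the quantity (6) is at most $\sqrt{3/D}$. Summing over the plans in (5) completes the proof. □

## 6. The Approximation Threshold

### 6.1. An Averaging Property

The next lemma is where the reduction uses convexity in $\tau$.

**Lemma 9 (Averaging).** *Consider a sequence of finitely valued random vectors $(y,\tilde\tau,f,\tau)$, each satisfying*

$$y\in F,\quad f\ge0,\quad\mathbb E[\tau\mid y,\tilde\tau]=\tilde\tau,\quad\mathbb Ec(f,\tau)\le v,\quad\mathbb E[\tau^{\rm T}f]\le\mathbb E\pi_F(\tilde\tau).$$

*Suppose that the vectors $\tau$ are uniformly integrable, and that $\mathbb E[(1+\|\tau\|)\|f-y\|]\to0$ along the sequence. Then $V(F,c)\le v$.*

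**Proof.** The vectors $\tilde\tau$ are uniformly integrable too, being conditional expectations of the $\tau$. The laws are therefore tight. Pass to a subsequence that converges in law.

In the limit, $f=y\in F$. For bounded continuous $\Psi$, the identity $\mathbb E[\Psi(y,\tilde\tau)(\tau-\tilde\tau)]=0$ passes to the limit by uniform integrability. So $\mathbb E[\tau\mid y,\tilde\tau]=\tilde\tau$ holds there as well. Because $c$ is nonnegative and lower semicontinuous, the limit satisfies $\mathbb Ec(y,\tau)\le v$. The conditional Jensen inequality and (A2) now give $\mathbb Ec(y,\tilde\tau)\le v$.

Along the sequence,

$$\mathbb E[\tilde\tau^{\rm T}y-\pi_F(\tilde\tau)]\le\mathbb E[\tau^{\rm T}(y-f)]\to0 .$$

The integrand on the left is continuous and nonnegative, so it vanishes almost surely in the limit. There, $(y,\tilde\tau)$ is almost surely an equilibrium pair, and $V(F,c)\le\mathbb Ec(y,\tilde\tau)\le v$. □

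### 6.2. The Main Theorems

**Theorem 10 (Every Gap Is NP-Hard).** *Let an instance $(F,c)$ with admissible types have a strict lottery of cost less than $r$, and let $r<v<V(F,c)$. There is a polynomial-time algorithm that turns a 3-CNF formula into an acyclic network, consisting of connectors and some number $N$ of copies of each facility of the instance, with the following properties.*

(a) *If the formula is satisfiable, the network has an equilibrium pair of cost at most $rN$. In this pair every block operates within distance $1$ of an outcome of the lottery.*

(b) *Otherwise, every equilibrium pair costs more than $vN$.*

**Proof.** Apply Lemma 5, moving the outcomes by less than $1$, and use the network of §5.3.

(a) Let $\ell_u,\sigma_w$ satisfy all edges. Send all demand of $u$ along the routes of the coded plan $\ell_u$. By Lemma 8, each block at the site $(w,x)$ carries $f^{x(\sigma_w)}$. Give it the cost vector $\tau^{x(\sigma_w)}$. The manager's total cost is $N$ times the cost of the lottery.

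To verify equilibrium, use (4), and average over $x$ the contribution of one neighbor $w$ to the cost of a plan. For uniform $x$, the values $x(\sigma)$, $\sigma\in\Sigma$, are independent and uniform. There are three cases.

- A coded plan with $\Pi_{uw}(\ell)=\sigma_w$ contributes $\mathbb E_\omega[(\tau^\omega)^{\rm T}f^\omega]$.
- Any other coded plan contributes $\bar\tau^{\rm T}\bar f$.
- A plain plan contributes $\bar\tau^{\rm T}p_w$.

By (2), the first quantity is at most $\pi_F(\bar\tau)$, and the other two are at least $\pi_F(\bar\tau)$. The plan in use is thus cheapest. By Lemma 7 there are no other routes to check.

(b) We first choose $D$ as a function of $\delta$. Put $\eta:=nMS\sqrt{3/D}$. Let $C\ge0$ be a constant in (A3) for the function $c$, the flow bound $MS$, and $\varepsilon=\delta/S$. Take $D$ so large that

$$\eta\le\delta,\qquad C\eta\le\delta/S. \tag{7}$$

We claim that (b) holds for some $\delta>0$. If not, then along a sequence $\delta\to0$ there are unsatisfiable formulas whose networks have equilibrium pairs of cost at most $vN$. We derive the hypotheses of Lemma 9 from these pairs.

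Choose a block uniformly. Let $z=(w,x)$ be its site and $(f,\tau)$ its flow and cost vector, so that $\mathbb Ec(f,\tau)\le v$. Define

$$y:=\mathbb E[p_z\mid w],\qquad\tilde\tau:=\mathbb E[\tau\mid w].$$

Then $\mathbb E[\tau\mid y,\tilde\tau]=\tilde\tau$. The vector $y$ is a convex combination of $\bar f$ and vertices of $F$, so $y\in F$.

*The equilibrium inequality.* For each $w$, choose a vertex $p_w$ of $F$ that minimizes $\tilde\tau^{\rm T}p$. If every $u$ follows the plain plan given by these vertices, each block of $w$ carries exactly $p_w$. Comparing the equilibrium with this feasible flow gives $\mathbb E[\tau^{\rm T}f]\le\mathbb E\pi_F(\tilde\tau)$.

*Concentration of the flow.* Writing $\bar\xi_{u,\ell}$ for the mean fraction on the coded plan $\ell$ of $u$, put

$$q_{w\sigma}:=\frac1{d_W}\sum_{u\sim w}\ \sum_{\ell:\,\Pi_{uw}(\ell)=\sigma}\bar\xi_{u,\ell}.$$

Then $\sum_\sigma q_{w\sigma}\le1$ and $p_z-y=\sum_\sigma q_{w\sigma}(f^{x(\sigma)}-\bar f)$. By independence,

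$$\mathbb E\|p_z-y\|^2\le nM^2\,\mathbb E_w\max_\sigma q_{w\sigma}.$$

Label each $w$ by a maximizing $\sigma$. Label each $u$ at random, giving $\ell$ probability at least $\bar\xi_{u,\ell}$. The expected fraction of satisfied edges is at least $\mathbb E_w\max_\sigma q_{w\sigma}$, so this number is at most $\delta$. Lemma 8 gives $\mathbb E\|f-p_z\|\le\eta$. Therefore

$$\mathbb E\|f-y\|\le\delta+M\sqrt{n\delta}\to0. \tag{8}$$

*Integrability.* Let $\mathcal B$ be the event $\|f\|_\infty>M+1$. Markov's inequality gives $\Pr(\mathcal B)\le\eta$. By (A3) and (7),

$$\mathbb E[\|\tau\|\,1_{\mathcal B}]\le C\eta+\delta v/S\le(1+v)\delta/S .$$

Since $\|f-y\|\le\sqrt n\,MS$, the contributions of $\mathcal B$ to both $\mathbb E\|\tau\|$ and $\mathbb E[\|\tau\|\|f-y\|]$ tend to zero.

Outside $\mathcal B$, condition (A3) applies with the fixed bound $M+1$. Together with $\mathbb Ec\le v$, this shows that the vectors $\tau$ are uniformly integrable. Outside $\mathcal B$ the norm $\|f-y\|$ is also uniformly bounded, and it tends to zero in probability by (8). Hence $\mathbb E[(1+\|\tau\|)\|f-y\|]\to0$.

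Lemma 9 gives $V(F,c)\le v$, a contradiction. □

**Theorem 11 (The Threshold Equals the Gap).** *Let $\mathcal K$ be any collection of soft types, and let $\gamma=\gamma(\mathcal K)$. Consider networks built from connectors and facilities with types in $\mathcal K$.*

(a) *If $\gamma<\infty$, then under the hypotheses of Proposition 3 its linear program satisfies $V/\gamma-\eta\le\widetilde R\le V$.*

(b) *For every $\alpha$ with $1\le\alpha<\gamma$, it is NP-hard to compute a number in $[V/\alpha-1,\,V]$. This holds already for acyclic networks that use a fixed finite set of types and have bounded link flows.*

**Proof.** Part (a) follows from Proposition 3 and the definition of $\gamma$.

For (b), choose an instance with $V>\alpha R$, and a lottery whose cost is less than $V/\alpha$. Its flow is not identically zero. Otherwise $(0,\mathbb E\tau)$ would be an equilibrium pair, of cost less than $V$ by (A2).

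Let $\xi=\pm1$ be an independent fair sign, and replace $(f,\tau)$ by $((1+\varepsilon\xi)f,\ \tau-\varepsilon\xi f)$. The means are unchanged, and $\mathbb E[\tau^{\rm T}f]$ decreases by $\varepsilon^2\mathbb E\|f\|^2>0$. For small $\varepsilon$ we obtain a strict lottery, still of cost less than $V/\alpha$.

Apply Theorem 10 with rational $r$ and $v$ such that $\alpha r<v$. By taking disjoint copies of the network we may assume that $(v/\alpha-r)N>1$. A number as in (b) is then at most $rN$ exactly when the formula is satisfiable. Link flows are bounded by $MS$. □

For polynomial types with rational coefficients, for example, the hard networks themselves satisfy the hypotheses of Proposition 3 with $K$ polynomial in $N$. Indeed, $(f,0)$ is an equilibrium pair of cost $O(N)$, so (A3) bounds the optimal $\tau$ by $O(N)$.

Theorem 11 contains a dichotomy for soft types. Either the relaxation is exact on every instance, or the optimal value has no polynomial-time approximation scheme unless P = NP.

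### 6.3. Comparison with Previous Work

Local methods, from Patriksson and Rockafellar (2002) to Nurkanović and Leyffer (2025), give no bound on the distance to the global optimal value. NP-hardness is known for tolls on a subnetwork (Hoefer et al. 2008), and APX-hardness for continuous network design (Gairing et al. 2017).

For affine costs, the tight factor $4/3$ is known for link removal (Roughgarden 2006), for tolls whose revenue is entirely lost (Cole et al. 2006), and for capacity investment under a budget (Bhaskar et al. 2014, Gairing et al. 2017). In these cases the threshold is the price of anarchy, and the best bound is obtained by dropping the equilibrium condition. That bound is not adequate in general: in §7.1 it is zero whenever the target flow is feasible. We know of no earlier theorem that covers arbitrary objectives and nonmonotone costs as Theorem 11 does.

Relaxations of the strong duality inequality are familiar in bilevel programming (e.g., Kleinert et al. 2021). Retaining one product in expectation is in the spirit of compensated compactness (Tartar 1979). The idea of converting every gap instance into a hardness result is that of Raghavendra (2008) for constraint satisfaction, where the starting point is unique games, and of Dobzinski and Vondrák (2012) for submodular optimization.

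Several of our tools are also borrowed. The sites form the long code of Bellare et al. (1998). Paccagnan and Gairing (2021) used label cover to obtain tight bounds for atomic congestion games. Excluding unintended paths by additive independence follows Ruzsa and Szemerédi (1978) and Chuzhoy et al. (2007), and Lemma 6(b) is the abelian case of Alon and Roichman (1994).

## 7. Two Toll Models

Theorem 10 reduces a hardness proof to the construction of one small instance. Two links suffice in both models below. We say that a problem has *threshold* $\alpha$ if, for each fixed $\varepsilon>0$, a feasible solution of cost at most $(\alpha+\varepsilon)V$ can be found in polynomial time, while estimating $V$ within any fixed factor below $\alpha$ is NP-hard.

### 7.1. Steering Toward a Target Flow

Given a network, rational vectors $f^0,t^0$, and a symmetric rational matrix $H$, consider the problem to

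$$\text{minimize }\ \|f-f^0\|^2+\|\beta\|^2\quad\text{subject to}\quad-(t^0+Hf)-\beta\in N_F(f). \tag*{[LS]}$$

For $H=0$ this asks for the equilibrium pair nearest to observed flows and costs. It is thus a form of inverse optimization with noisy data, a class of problems whose NP-hardness is studied by Aswani et al. (2018).

Fix a rational $\kappa>0$, and put

$$\mu:=\frac{\kappa^2-1}{2\kappa},\qquad\alpha(\kappa):=\Bigl(2\kappa\arctan\frac{\kappa}{2\kappa^2+1}\Bigr)^{-1}>1 .$$

We consider the class $H\succeq\mu I$. For $\kappa=1$ it contains all nondecreasing affine link costs, and $\alpha(1)=1/\arctan(3/4)$. For $\kappa<1$ it contains nonmonotone costs. Write $\psi(x):=\sqrt{1-x^2}$.

**Lemma 12 (A Scalar Problem).** *For $0\le x<1$, let*

$$\Xi(x):=\max_{0\le s\le1-x}\Bigl\{x^2+2\kappa\int_x^{x+s}\psi-\frac{\kappa^2+1}2s^2\Bigr\}.$$

*The maximizer is the unique solution of*

$$2\kappa\psi(x+s)=(\kappa^2+1)s. \tag{9}$$

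*The minimum of $\Xi$ is $1/\alpha(\kappa)$, and it is attained at a point $x_1$ with $x_1/\psi(x_1)>\mu$.*

**Proof.** The expression is strictly concave in $s$, and its derivative changes sign on the interval. This gives (9). Next, $\Xi'(x)=2x+2\kappa(\psi(x+s)-\psi(x))$ is negative at $0$ and tends to $2$ as $x\to1$. So there is an interior minimizer $x_1$. With $x_2:=x_1+s$, it satisfies

$$x_1=\kappa(\psi(x_1)-\psi(x_2)). \tag{10}$$

Write $x_1=\sin(\theta-\vartheta)$ and $x_2=\sin(\theta+\vartheta)$, with both angles in $(0,\pi/2)$. Equations (9) and (10) become

$$\cot\vartheta-\tan\theta=\kappa+1/\kappa,\qquad\cot\vartheta-\cot\theta=2\kappa .$$

Hence $\tan\theta=\kappa$ and $\tan\vartheta=\kappa/(2\kappa^2+1)$. We have $2\int_{x_1}^{x_2}\psi=2\vartheta+x_2\psi(x_2)-x_1\psi(x_1)$. Substituting (9) and (10) in the two quadratic terms gives $\Xi(x_1)=2\kappa\vartheta$. Finally, $x_1/\psi(x_1)=\tan(\theta-\vartheta)=2\kappa^3/(3\kappa^2+1)>\mu$. □

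Let $B(f):=(t^0)^{\rm T}f+\frac12f^{\rm T}Hf$, and define

$$\Theta(f):=\max_{p\in F}\Bigl\{\|f-f^0\|^2+2\kappa\bigl(B(f)-B(p)\bigr)-\frac{\kappa^2+1}2\|p-f\|^2\Bigr\}. \tag{11}$$

Since $2\kappa H\succeq(\kappa^2-1)I$, the expression in braces is convex in $f$ and strictly concave in $p$. Dualizing the inner problem turns the minimization of $\Theta$ over $F$ into a convex quadratic program.

The algorithm is given in Table 1. Step 1 is the proximal point iteration (Rockafellar 1976). Each iteration evaluates the Minty (1962) parameterization of a scaled equilibrium operator, and so returns a flow together with tolls that support it.

**Table 1. A Descent Algorithm with a Global Guarantee**

| Step | Operation |
|---|---|
| 0. (*Initialization*) | Choose an integer $K>\lvert\mu\rvert$. Let $f_0$ minimize $\Theta$ over $F$. |
| 1. (*Descent*) | For $i=1,\dots,K$, let $f_i$ minimize $B(f)+\frac K2\lVert f-f_{i-1}\rVert^2$ over $F$, and put $\beta_i:=K(f_i-f_{i-1})$. |
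| 2. (*Selection*) | Return the best of the pairs $(f_i,\beta_i)$, $i=1,\dots,K$. |

**Theorem 13 (Threshold for Target Flows).** *For each rational $\kappa>0$, the problem* [LS] *with symmetric $H\succeq\mu I$, on networks with connectors, has threshold $\alpha(\kappa)$. Hardness holds already for $H=\mu I$.*

**Proof.** *The algorithm.* For fixed $K$, Table 1 solves a fixed number of convex quadratic programs, each in polynomial time (Kozlov et al. 1979). The optimality condition in Step 1 says that $(f_i,\beta_i)$ is feasible in [LS].

Let $(f,\beta)$ be any feasible pair, let $p\in F$, and put $s=\|p-f\|$. Then $B(f)-B(p)\le\|\beta\|s-\mu s^2/2$. The expression in (11) is therefore at most

$$\|f-f^0\|^2+2\kappa\|\beta\|s-\kappa^2s^2\le\|f-f^0\|^2+\|\beta\|^2 .$$

Thus $\Theta(f_0)\le V$.

Put $\varepsilon:=\max\{1,|\mu|\}/K$. We may assume that the returned value is positive. By scaling $F$, $f^0$, and $t^0$, we may take it to be $(1+\varepsilon)^2$. Let $x:=\|f_0-f^0\|$. If $x\ge1$, then $V\ge\Theta(f_0)\ge1$, and we are done.

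Otherwise let $s$ solve (9), and parameterize the polygon $f_0,f_1,\dots,f_K$ by arc length $r$. Its $i$th segment has length $u_i/K$, where $u_i:=\|\beta_i\|$. For $r$ on this segment,

$$1+\varepsilon\le\bigl\|(\|f_i-f^0\|,\,u_i)\bigr\|\le\|(x+r+u_i/K,\,u_i)\|\le(1+\varepsilon)\|(x+r,\,u_i)\| .$$

Hence $u_i\ge\psi(x+r)$ whenever $r\le s$. By (9), $\psi(x+s)\ge s$. Every segment that starts before arc length $s$ thus has length at least $s/K$, so the polygon has length at least $s$.

Let $\Delta=f_i-f_{i-1}$. Optimality in Step 1 gives $\nabla B(f_i)^{\rm T}\Delta\le-K\|\Delta\|^2$. It follows that $\nabla B(p)^{\rm T}\Delta\le-(K-|\mu|)\|\Delta\|^2$ for all $p$ on the segment. So $B$ decreases there at a rate of at least $(1-\varepsilon)u_i$ per unit length. Taking in (11) the point $p$ at arc length $s$, we obtain

$$V\ge\Theta(f_0)\ge\Xi(x)-2\kappa\varepsilon\ge1/\alpha(\kappa)-2\kappa\varepsilon .$$

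The resulting guarantee tends to $\alpha(\kappa)$ as $K\to\infty$.

*Hardness.* Let $x_1$, $x_2$, and $s=x_2-x_1$ be as in the proof of Lemma 12. Put $a_0:=1+|\mu|$ and, on $[x_1,1]$,

$$\chi(x):=a_0+\mu x+\psi(x),\qquad g(x):=\int_x^1\chi .$$

The function $\chi$ is positive, and it is decreasing by Lemma 12. So $g$ is nonnegative and convex. For a large integer $Q$, consider the two-link instance

$$F=\operatorname{conv}\{(1+x,\ g(x)/Q)\mid x_1\le x\le1\},$$

$$t_1=a_0+\mu(f_1-1),\qquad t_2=Q+\mu f_2,\qquad f^0=(1,0),$$

where subscripts now denote links. Its types are soft.

In a solution of cost less than $1$, we have $x:=f_1-1<1$ and $\tau_2=Q+O(1)$. The flow then lies on the defining curve. Moving to the right along the curve cannot lower $\tau^{\rm T}f$, so $\tau_1\ge\chi(x)\tau_2/Q$. Hence $\beta_1\ge\psi(x)-O(1/Q)$, and $V\ge1-O(1/Q)$.

For the lottery, fix $(f_2,\tau_2)=(g(x_1)/Q,\ Q)$, at cost $O(Q^{-2})$. On link 1 take, with equal probabilities,

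$$f_1=1+x_1\pm e,\qquad\beta_1=\kappa(s\mp e).$$

The mean flow lies in $F$. By (9), $\mathbb E\tau_1=a_0+\mu x_1+\kappa s=\chi(x_2)$, so $\pi_F(\mathbb E\tau)$ is attained at $x_2$. The duality gap of the means is

$$\Gamma:=\int_{x_1}^{x_2}\bigl(\chi-\chi(x_2)\bigr)=\int_{x_1}^{x_2}\psi+(\mu/2-\kappa)s^2<1 .$$

The covariance of $f_1$ and $\tau_1$ is $-(\kappa-\mu)e^2$, where $\kappa-\mu=(\kappa^2+1)/(2\kappa)\ge1$. Choose $e\in(0,1)$ with $(\kappa-\mu)e^2$ slightly larger than $\Gamma$. The lottery is then strict. Its cost on link 1 is $x_1^2+\kappa^2s^2+(1+\kappa^2)e^2$, which is arbitrarily close to

$$x_1^2+\kappa^2s^2+2\kappa\Gamma=\Xi(x_1)=1/\alpha(\kappa).$$

Take $Q$ large and apply Theorem 10. □

### 7.2. Tolls Whose Revenue Is Partly Lost

Let $t_a=t_a^0+m_af_a$, with nonnegative rational coefficients. Tolls $\beta_a\ge0$ may be levied only on congestible links, that is, those with $m_a>0$. A fixed rational fraction $\lambda\in(0,1]$ of the revenue is lost, so the objective is $\sum_af_a(t_a(f_a)+\lambda\beta_a)$.

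**Theorem 14 (Threshold for Costly Tolls).** *This problem has the threshold*

$$\alpha_\lambda:=\Bigl(1-\tfrac12(2\lambda)^{1/(1-2\lambda)}\Bigr)^{-1},$$

*where the power is read as $\exp(-1)$ when $\lambda=1/2$.*

The threshold tends to $1$ as $\lambda\to0$, in agreement with marginal cost pricing. At $\lambda=1$ it is the constant $4/3$ found by Cole et al. (2006), who allow tolls on all links.

**Proof.** On $[1/2,1]$ put $\omega(x):=1-x+\lambda(2x-1)>0$ and $Y(x):=\int_{1/2}^x1/\omega$. Then $1/\alpha_\lambda=1-\frac12\exp(-Y(1))$.

*The algorithm.* Let $C(f):=\sum_am_af_a^2$. Let $f^x$ minimize $(t^0)^{\rm T}f+xC(f)$ over $F$, with value $\sigma(x)$. The flow $f^x$ is an equilibrium under the tolls $\beta_a=(2x-1)m_af_a^x$, and its cost is $\sigma(x)+\omega(x)C(f^x)$. Return the best of these solutions on a grid of mesh $\varepsilon$ that contains both endpoints. Call its cost $A$. The endpoint $x=1/2$ gives $A\le2\sigma(1/2)$.

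The function $\sigma$ is concave and Lipschitz, $C(f^x)$ is a supergradient at $x$, and $\sigma(x)/x$ is nonincreasing. Comparison with the next grid point to the right therefore gives, almost everywhere,

$$\sigma+\omega\sigma'\ge A':=(1-O(\varepsilon))A .$$

So $(A'-\sigma)\exp Y$ is nonincreasing, and $A'-\sigma(1)\le\frac12A'\exp(-Y(1))$. As $\sigma(1)$ is the least total travel time, $A'\le\alpha_\lambda\sigma(1)\le\alpha_\lambda V$.

*Hardness.* We use two admissible types. The second is an untolled link of constant cost $1$. For the first, take a large integer $Q$, write $\hat f:=\min\{f,Q/2\}$, and set

$$c_1(f,\tau):=(1-\lambda)\hat f^2+\lambda\hat f\tau\quad\text{if }\hat f\le\tau\le Q,$$

and $c_1:=\infty$ otherwise.

In a network we implement this type by a link with $t(f)=f$ in parallel with a link of constant cost $Q$. Let $f$ be their total flow in an equilibrium, and $\tau$ the smaller of their perceived costs. If $\tau<Q$, then $f\le\tau$ and the pair costs $(1-\lambda)f^2+\lambda f\tau$. If $\tau=Q$ and the congestible link carries $y\in[0,f]$, it costs $(1-\lambda)y^2+\lambda yQ+(f-y)Q$, which is least at $y=\hat f$. In both cases the cost is at least $c_1(f,\tau)$. Conversely, when $f\le Q/2$ every finite value of $c_1$ is realized by the toll $\tau-f$.

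Now redefine $\sigma(x):=1-\frac12\exp(-Y(x))$. Then $\sigma+\omega\sigma'=1$ and $\sigma''=-2\lambda\sigma'/\omega$. Let $F$ be the convex hull of the curve

$$f(x):=\bigl(\sqrt{\sigma'(x)},\ \sigma(x)-x\sigma'(x)\bigr),\qquad\tfrac12\le x\le1 .$$

The curve starts at $(1,0)$, with $f_1$ decreasing and $f_2$ increasing. Its slope is $-2xf_1(x)$, and the logarithmic derivative of $2xf_1(x)$ is $(1-x)(1-\lambda)/(x\omega)\ge0$. It is therefore the graph of a convex function.

An equilibrium pair of finite cost has $\tau_2=1$, so its flow is some $f(x)$. It satisfies $\tau_1\ge2xf_1$. This follows from (1) if $x>1/2$, and from the domain of $c_1$ if $x=1/2$. Its cost is thus at least $\sigma+\omega\sigma'=1$.

For the lottery, let $\bar f:=f(1)$ and $\eta:=2/Q$, and fix $(f_2,\tau_2)=(\bar f_2,1)$. On link 1 take $(f_1,\tau_1)=(0,Q)$ with probability $\eta$, and $f_1=\tau_1=\bar f_1/(1-\eta)$ otherwise. Since $\mathbb E\tau_1\ge2$, the minimum defining $\pi_F(\mathbb E\tau)$ is attained at $\bar f$. Also $\mathbb E[\tau_1f_1]=\bar f_1^2/(1-\eta)<2\bar f_1$, so the lottery is strict. As $Q\to\infty$, its cost tends to $\sigma(1)=1/\alpha_\lambda$.

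Apply Theorem 10. In case (a), the links of the first type carry at most $3\le Q/2$, so the parallel pairs realize the stated cost. In case (b), they can only increase it. □

## 8. Further Research

Theorem 11 estimates the optimal value and does not produce controls. Some restriction is needed for that. If the objective is $\|\beta\|^2$, then $V=R=0$, while an optimal solution is an untolled equilibrium. For nonmonotone affine costs, such equilibria include the Nash equilibria of bimatrix games. We do not know whether the gap can always be attained by feasible controls when every facility is a single link, as it is in §7.

Two restrictions of the reduction also deserve study. Condition (A2) excludes discrete controls, and without it Lemma 9 bounds only the problem whose cost has been convexified in $\tau$. Further, the hard networks have many OD pairs and no geometric structure. Better bounds may exist for networks with a single origin, or with the planar structure of a city.
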